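# Reliability of Classical-Quantum Channels under Repeated Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yang, and independently Renes, determined the reliability function of classical-quantum channels above the critical rate. We ask whether this exponent survives when the receiver must announce guesses before the transmission ends, as it does classically. Between the critical rate and the capacity it does not, under a noncommutativity condition that every binary-input channel with noncommuting outputs satisfies. After one guess with the optimal exponent, a small linear number of further channel uses, or even of noiseless qubits, cannot reduce the error by an exponential factor. For pure-state channels in the same range of rates, a guess with exponent $e$ wastes at least $e$ bits per channel use of what is sent afterwards. This is exact for two signal states and $e$ below an explicit threshold. If a guess is due after every channel use, we show for every channel that Gallager-type bounds valid at all lengths are limited by the sandwiched Rényi information. Every pure-state channel attains this limit above the critical rate, where the factor $\frac{1-\alpha}{\alpha}$ of the Li–Yang formula becomes $1-\alpha$.

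---

The reliability function of a classical-quantum (CQ) channel is the best exponent with which the decoding error can decay at a given rate. Li and Yang [1] and Renes [2] proved the random coding exponent conjectured by Holevo [3], which was known for pure states [4]. Together with Dalai's converse [5], this determines the reliability function above a critical rate in terms of Petz's Rényi information. Cheng and Liu [6] then obtained a one-shot bound of the same form as Gallager's classical one [7].

The classical theorem has a further strength. A receiver can decode, wait for more symbols, and decode again, and Gallager's bound holds at every attempt. Rateless coding and incremental redundancy rest on this. The proof in [1] suggests the same use: its codes arise by fixing part of a random string, and fixing a larger part selects a subcode of lower rate. There are also reasons to expect that the receiver can keep up. A reliable measurement hardly disturbs the state [8], and for copies of two pure states a single adaptive receiver is optimal at every step [9, 10].

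In this letter we show that the theorem of [1] cannot be strengthened in this way, for any code and any quantum memory. Two decoding attempts already force a loss under a simple noncommutativity condition. For pure states, our bound on the loss grows as the first guess becomes more reliable, and in part of the range it is exact. When a guess is required at every step, we bound the exponent by the sandwiched Rényi information and construct a matching receiver for all pure-state channels at high rates.

The closest earlier work concerns a single decoding attempt. Beigi and Tomamichel [11] showed that the sandwiched exponent is achievable. Watanabe, Hayashi, Matsuura and Cheng [12] showed that it is optimal at high rates for unitarily invariant decoders, which model ignorance of the channel. Here the channel is known and the decoder is unrestricted, so the loss has a different cause. The difference between measurements with two outcomes and with more was studied for Rényi divergences by Mosonyi and Hiai [13], and for tests with an inconclusive outcome by Ji and Regula [14]. Our receiver uses unambiguous decoding, which Takeoka, Krovi and Guha [15] considered at the level of the capacity.

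*Decoding more than once*—A CQ channel $\mathcal N$ maps each letter $x$ of a finite alphabet to a state $\rho_x$ of a finite-dimensional system $B$. One of $M$ equally likely messages is sent. We write $C$ for the capacity and $E(r)$ for the reliability function. Logarithms are to base 2, and $\|\cdot\|_p$ is the Schatten norm.

A *guess* is the classical outcome of a quantum instrument, and the receiver keeps the post-measurement system. He may answer "?", which counts as an error. We consider two models.

In a *two-guess scheme* with parameters $(r,\Delta)$, one of $M\ge2^{nr}$ messages is sent with $n$ channel uses, and the receiver makes a first guess. The sender then delivers a *hint* without noise. This is a quantum state of dimension $L\le2^{n\Delta}$, which may depend on the message and on the first guess. Finally the receiver makes a second guess. A pair $(e_1,e_2)$ of nonnegative numbers is *achievable* at $(r,\Delta)$ if, along some sequence $n\to\infty$, the two average error probabilities satisfy $\varepsilon^{(i)}\le2^{-ne_i+o(n)}$. The outputs of up to $n\Delta/\log|B|$ further channel uses form a particular hint.

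In a *progressive scheme*, the sender transmits letters indefinitely and the receiver makes a guess after each one. Each letter may depend on the message and on the earlier guesses, although our constructions do not use this feedback. Let $\varepsilon_n$ be the average error probability of the $n$th guess. We call $(s,\lambda)$, with $s>0$ and $\lambda\ge0$, *attainable* if there are schemes with $M\to\infty$ such that
$$\varepsilon_n\le M^{s+o(1)}\,2^{-\lambda n}\quad\text{for all }n\ge1,\tag{1}$$
where $o(1)$ depends only on $M$. The *progressive reliability function* is the best exponent that such a bound certifies at rate $r=\frac1n\log M$:
$$E_{\rm pr}(r):=\sup\{\lambda-sr:\ (s,\lambda)\text{ attainable}\}.$$

*Quantum Rényi entropies*—For $\alpha\in(0,1)$ and $z>0$, let [16]
$$Q_{\alpha,z}(\rho\|\sigma):=\operatorname{Tr}\big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\big)^z .$$
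We write $Q_\alpha$ when $z=1$, and $\widetilde Q_\alpha$ when $z=\max\{\alpha,1-\alpha\}$. Then $D_\alpha:=\frac1{\alpha-1}\log Q_\alpha$ is Petz's divergence. Likewise $\widetilde D_\alpha:=\frac1{\alpha-1}\log\widetilde Q_\alpha$ is the sandwiched divergence [17, 18] for $\alpha\ge\frac12$, and its reversed version for $\alpha<\frac12$. The relative entropy is $D$. For the channel we put
$$I_\alpha(p):=\frac{\alpha}{\alpha-1}\log\operatorname{Tr}\Big(\sum_xp_x\rho_x^\alpha\Big)^{1/\alpha},\qquad I_\alpha:=\max_pI_\alpha(p),\qquad \widetilde I_\alpha:=\min_\sigma\max_x\widetilde D_\alpha(\rho_x\|\sigma).$$
A maximizing $p$ defines the *center*, the state $\sigma_\alpha\propto(\sum_xp_x\rho_x^\alpha)^{1/\alpha}$. It satisfies $D_\alpha(\rho_x\|\sigma_\alpha)\le I_\alpha$ for all $x$ (Appendix A). A letter is *active* at $\alpha$ if equality holds.

The result of [1, 2, 5] is that, for $r$ at least a critical rate $r_c$,
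$$E(r)=E_{\rm sp}(r):=\sup_{0<\alpha\le1}\frac{1-\alpha}{\alpha}\,[I_\alpha-r],\tag{2}$$
and the supremum is attained at some $\alpha\ge\frac12$. We call every maximizer an *optimal order* for $r$.

The loss will be measured by the following quantity.

**Definition 1.** For nonorthogonal states $\rho,\sigma$ and $\alpha\in(0,1)$, let $X:=\sigma^{\frac{1-\alpha}2}\rho^{\frac\alpha2}/\sqrt{Q_\alpha(\rho\|\sigma)}$, so that $XX^\dagger$ and $X^\dagger X$ are states. Set
$$\delta_\alpha(\rho\|\sigma):=-\log Q_\alpha(\rho\|\sigma)-(1-\alpha)D(XX^\dagger\|\sigma)-\alpha D(X^\dagger X\|\rho).$$
For $r_c<r<C$, let $\delta(r)$ be the minimum of $\delta_\alpha(\rho_x\|\sigma_\alpha)$ over the optimal orders $\alpha$ and the letters $x$ active at $\alpha$.

**Lemma 2.** *We have $\delta_\alpha(\rho\|\sigma)\ge0$, with equality if and only if $\rho$ and $\sigma$ commute. Moreover,*
$$\widetilde D_\alpha(\rho\|\sigma)\le D_\alpha(\rho\|\sigma)-\min\{1,\tfrac{\alpha}{1-\alpha}\}\,\delta_\alpha(\rho\|\sigma).$$

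The proof is in Appendix B. Thus $\delta(r)>0$ exactly when, at each optimal order, no active output commutes with the center. This holds for every binary-input channel with $[\rho_0,\rho_1]\ne0$. Indeed, $I_\alpha>0$ at an optimal order, so $(\sigma_\alpha)^\alpha$ is a combination of $\rho_0^\alpha$ and $\rho_1^\alpha$ with both coefficients positive.

*Main results*—We first recall the classical benchmark. For $0<s\le1$, a code of $M$ words drawn i.i.d. from $p$ has expected error at most
$$c\,M^s\,2^{-nsI_{1/(1+s)}(p)},\tag{3}$$
with $c$ an absolute constant [6, 7]. If the outputs commute, all the decoders involved can be run together. Applying (3) to a code and to its subcodes, with the label of the subcode as the hint, then achieves $(E(r),E(r)+s\Delta)$ for some $s>0$, whenever $r_c<r<C$ and $\Delta<r$. Applying (3) to all prefixes of infinite codewords bounds the expectation of $\sum_n2^{\lambda n}\varepsilon_n$ by $O(M^s)$ for $\lambda<sI_{1/(1+s)}(p)$. Hence $E_{\rm pr}(r)\ge E(r)$ in this range.

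Our first theorem shows that in the quantum case a small hint is useless after an optimal guess.

**Theorem 3.** *Let $\mathcal N$ be a CQ channel, $r_c<r<C$ and $0\le\Delta<\delta(r)$. If $(E(r),e_2)$ is achievable at $(r,\Delta)$, then $e_2\le E(r)$.*

For pure states we can price a first guess of any reliability.

**Theorem 4.** *Let all outputs be pure, let $r<C$, and suppose that*
$$r':=r-\max\{\Delta-e_1,0\}>r_c.$$
*If $(e_1,e_2)$ is achievable at $(r,\Delta)$, then $e_2\le E(r')$. Conversely, suppose that one distribution $p$ attains $I_\alpha$ for all $\alpha$, as the uniform one does for two pure states. Then $(e_1,E(r'))$ is achievable whenever $e_1\le E_{\rm pr}(r)$.*

Without a first guess, the hint lowers the effective rate from $r$ to $r-\Delta$. A first guess with exponent $e_1$ cancels $e_1$ of this gain.

The next two theorems concern progressive schemes.

**Theorem 5.** *For every CQ channel, each attainable pair satisfies $\lambda\le s\widetilde I_{1/(1+s)}$. Hence*
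$$E_{\rm pr}(r)\le\sup_{0<\alpha<1}\frac{1-\alpha}{\alpha}\,[\widetilde I_\alpha-r].\tag{4}$$
*If $r_c<r<C$ and $\delta(r)>0$, the right-hand side is strictly smaller than $E(r)$.*

**Theorem 6.** *Let all outputs be pure. For every distribution $p$ and every $M\ge2$, there is a progressive scheme that never announces a wrong message and satisfies*
$$\varepsilon_n\le500\,n^2\min_{\frac12\le\alpha\le1}2^{-(1-\alpha)[nI_\alpha(p)-\log M]}\quad\text{for all }n\ge1.\tag{5}$$
*For $r_c<r<C$, equality holds in (4), and*
$$E_{\rm pr}(r)=\max_{\frac12\le\alpha\le1}(1-\alpha)\,[I_\alpha-r]<E(r).\tag{6}$$

The factor $1-\alpha$ is the one in Hayashi's earlier achievability bound [19]. For pure states, the extra factor $1/\alpha$ in (2) is precisely what progressive decoding gives up. As an example, two pure states with overlap $\frac12$ have $r_c\approx0.574$ and $C\approx0.811$, and $E(0.6)\approx0.080$ while $E_{\rm pr}(0.6)\approx0.047$.

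Two ideas drive the proofs. A receiver who guesses several times performs, for each message, a test with more than two outcomes, and such a test obeys constraints beyond those of binary tests. In the other direction, unambiguous discrimination of pure states can be optimal at all times at once. We take these in turn.

*Measurements with three outcomes*—Fix $\alpha\in(0,1)$ and a distribution $p$. Let $X_x$ be the operator of Definition 1 for the pair $(\rho_x,\sigma_\alpha)$, and put
$$d_\alpha:=\sum_xp_x\,\delta_\alpha(\rho_x\|\sigma_\alpha),$$
$$u_\alpha:=d_\alpha+\sum_xp_xD(X_xX_x^\dagger\|\sigma_\alpha),\qquad v_\alpha:=d_\alpha+\sum_xp_xD(X_x^\dagger X_x\|\rho_x).$$
These quantities are nonnegative and continuous in $\alpha$ (Appendix A). For pure outputs $X_x^\dagger X_x=\rho_x$, so $v_\alpha=d_\alpha$. By Definition 1, $(1-\alpha)u_\alpha+\alpha v_\alpha=(1-\alpha)\sum_xp_xD_\alpha(\rho_x\|\sigma_\alpha)$. Therefore
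$$v_\alpha\le\frac{1-\alpha}{\alpha}\,[I_\alpha-u_\alpha],\tag{7}$$
with equality if and only if every letter in the support of $p$ is active.

**Lemma 7.** *Let $x^n$ be words whose types converge to $p$ as $n\to\infty$ along a sequence. Let $\{\Lambda_1,\Lambda_2,\Lambda_3\}$ be any measurements on $B^n$, and set $P_i:=\operatorname{Tr}\rho_{x^n}\Lambda_i$ and $S_i:=\operatorname{Tr}\sigma_\alpha^{\otimes n}\Lambda_i$. Then*
$$2^{nu_\alpha}S_1+2^{n(u_\alpha+v_\alpha-d_\alpha)}P_2S_2+2^{nv_\alpha}P_3\ge2^{-o(n)}.\tag{8}$$

For $\Lambda_2=0$, this is the converse of the quantum Hoeffding bound [20]. The new feature is the saving $d_\alpha$ in the middle term. It extends the familiar fact that, in unambiguous discrimination of two pure states, the product of the two failure probabilities is at least the squared overlap. The proof is in Appendix B.

*Proof of Theorem 3 and of the upper bound in Theorem 4*—Take schemes achieving $(e_1,e_2)$. Let $\{\mathcal I_j\}$ be the first instrument, $\chi_{m,j}$ the hint on a system $H$, and $\{F_{k|j}\}_k$ the second measurement. For each message $m$, define a measurement on $B^n$ by
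$$\Lambda_1^m:=\mathcal I_m^\dagger(\mathbb 1),\qquad \Lambda_2^m:=\sum_{j\ne m}\mathcal I_j^\dagger\big(\operatorname{Tr}_H[(\mathbb 1\otimes\chi_{m,j})F_{m|j}]\big),\qquad \Lambda_3^m:=\mathbb 1-\Lambda_1^m-\Lambda_2^m.$$
The outcomes mean that $m$ is guessed at once, only at the second attempt, or never. We have $\sum_m\Lambda_1^m\le\mathbb 1$. Since $\chi_{m,j}\le\mathbb 1_H$, we also have $\sum_m\Lambda_2^m\le L\,\mathbb 1$.

As in [1], we use the universal state $\sigma^u$, which dominates every $\sigma^{\otimes n}$ up to a polynomial factor (Appendix A). By Markov's inequality, some message $m$ has both of its error probabilities, as well as $\operatorname{Tr}\sigma^u\Lambda_1^m$ and $\operatorname{Tr}\sigma^u\Lambda_2^m$, at most five times their averages. Let $x^n$ be its codeword, and pass to a subsequence on which the types converge to some $p$. Then for every $\alpha$, up to factors $2^{o(n)}$,
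$$S_1\le2^{-nr},\qquad S_2\le2^{-n(r-\Delta)},\qquad P_2+P_3\le2^{-ne_1},\qquad P_3\le2^{-ne_2}.$$
Lemma 7, applied to $\{\Lambda_1^m,0,\Lambda_2^m+\Lambda_3^m\}$ and to $\{\Lambda_1^m,\Lambda_2^m,\Lambda_3^m\}$, gives
$$u_\alpha<r\ \Longrightarrow\ e_1\le v_\alpha,\tag{9}$$
$$u_\alpha<r\ \text{ and }\ u_\alpha+v_\alpha-d_\alpha<r-\Delta+e_1\ \Longrightarrow\ e_2\le v_\alpha.\tag{10}$$

We choose $\alpha$ by continuity, following Dalai [5]. Let $r_c<t<r$, and note that $t>I_0$ (Appendix A). By (7), $u_\alpha\le I_\alpha<t$ for small $\alpha$, and $v_\alpha\to0$ as $\alpha\to1$. So one of two cases occurs:

(a) $u_\alpha=t$ for some $\alpha=\alpha_t$, and then $v_\alpha\le E(t)$ by (7).

(b) $u_\alpha<t$ for all $\alpha$, and then $v_\alpha\le E(t)$ for $\alpha$ near 1, because $E(t)>0$.

For Theorem 4, take $t<r'=\min\{r,r-\Delta+e_1\}$. Since $v_\alpha=d_\alpha$, implication (10) applies in both cases and gives $e_2\le E(t)$. Letting $t\uparrow r'$ proves the bound.

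For Theorem 3, we have $e_1=E(r)>0$, so (9) rules out case (b). In case (a), Eqs. (9) and (7) give
$$E(r)\le v_{\alpha_t}\le\frac{1-\alpha_t}{\alpha_t}\,[I_{\alpha_t}-t]\le E(t).$$
As $t\uparrow r$, these inequalities keep $\alpha_t$ away from 0 and 1, and all four terms tend to $E(r)$. Let $\alpha$ be a limit point of $\alpha_t$. It is an optimal order, with $u_\alpha=r$, $v_\alpha=E(r)$, and equality in (7). Hence $p$ is supported on active letters, and $d_\alpha\ge\delta(r)>\Delta$. The second hypothesis of (10) therefore holds at $\alpha$, and so at all $\alpha_t$ close to $\alpha$. For these, $e_2\le v_{\alpha_t}$, which tends to $E(r)$. ∎

*Proof of Theorem 5*—We apply data processing one step at a time, as in adaptive channel discrimination [21]. Put $\alpha=1/(1+s)$ and $\mu=s\widetilde I_\alpha$. Choose a state $\sigma$ with $\widetilde Q_\alpha(\rho_x\|\sigma)\ge q:=2^{-\alpha\mu}$ for all $x$.

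For a message $m$ and a sequence of guesses $j^n=(j_1,\dots,j_n)$, let $\rho_{m,j^n}$ be the subnormalized state of the receiver's memory. Let $\sigma_{j^n}$ be the corresponding state when every channel output is replaced by $\sigma$. It does not depend on $m$. Multiplicativity and data processing (Appendix A) give
$$q\,\widetilde Q_\alpha(\rho_{m,j^{n-1}}\|\sigma_{j^{n-1}})\le\sum_{j_n}\widetilde Q_\alpha(\rho_{m,j^n}\|\sigma_{j^n}).\tag{11}$$
Define
$$W_n:=\frac1M\sum_m\ \sum_{j^n:\ j_1,\dots,j_n\ne m}\widetilde Q_\alpha(\rho_{m,j^n}\|\sigma_{j^n}),\qquad W_0=1.$$
Each term $\widetilde Q_\alpha(\rho_{m,j^n}\|\sigma_{j^n})$ is at most $(\operatorname{Tr}\rho_{m,j^n})^\alpha(\operatorname{Tr}\sigma_{j^n})^{1-\alpha}$, so Hölder's inequality gives $W_n\le\varepsilon_n^\alpha$.

Next consider the pairs $(m,j^n)$ in which $m$ first appears at step $n$. Summed over these pairs, $\frac1M\operatorname{Tr}\rho_{m,j^n}$ is at most $\varepsilon_{n-1}$, where $\varepsilon_0:=1$. The sum of $\frac1M\operatorname{Tr}\sigma_{j^n}$ is at most $1/M$, because $j^n$ determines $m$. So (11) and Hölder's inequality yield $qW_{n-1}\le W_n+\varepsilon_{n-1}^\alpha M^{\alpha-1}$. Iterating, we obtain for every $k$
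$$1\le q^{-k}\varepsilon_k^\alpha+M^{-\alpha s}\sum_{n=0}^{k-1}q^{-n-1}\varepsilon_n^\alpha.\tag{12}$$

Suppose that (1) holds with $\lambda>\mu$, and fix $\theta\in(\mu/\lambda,1)$. Then $\varepsilon_n\le\varepsilon_n^\theta\le M^{\theta s+o(1)}2^{-\theta\lambda n}$. As $k\to\infty$, the first term of (12) vanishes and the series converges. This leaves $1\le M^{-\alpha s(1-\theta)+o(1)}$, which is false for large $M$. Hence $\lambda\le\mu$, and (4) follows.

For strictness, let $J_\alpha:=\max_x\widetilde D_\alpha(\rho_x\|\sigma_\alpha)\ge\widetilde I_\alpha$. By Lemma 2, $J_\alpha\le I_\alpha$, and the inequality is strict at every optimal order when $\delta(r)>0$. So the continuous function $\frac{1-\alpha}\alpha[J_\alpha-r]$ is below $E(r)$ throughout $(0,1)$. Its upper limits at both endpoints are at most 0, so its supremum is below $E(r)$ too. ∎

*Decoding without wrong guesses*—Pure states with Gram matrix $G$ can be identified without error, each with probability $\kappa$, when $G\ge\kappa\mathbb 1$ [22]. We therefore need to bound the Gram matrix of a random code from below.

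**Lemma 8.** *Let $\psi_1,\dots,\psi_N$ be i.i.d. random unit vectors taking finitely many values, with $\mathbb E|\psi_i\rangle\langle\psi_i|=\omega$ and Gram matrix $G$. Let $\frac12\le\alpha\le1$ and $\gamma:=N^{1-\alpha}(\operatorname{Tr}\omega^{1/\alpha})^\alpha$. There is a random diagonal matrix $T\ge0$ such that*
$$G\ge\mathbb 1-T\qquad\text{and}\qquad\mathbb E\operatorname{Tr}T\le97N\gamma.$$

The proof, in Appendix C, combines a spectral cutoff with the restricted invertibility method of Bourgain and Tzafriri [23], in the form presented by Tropp [24].

*Proof of Theorem 6*—Draw $N=2M$ infinite codewords with letters i.i.d. according to $p$. For their prefixes of length $n$ we have $\omega=(\sum_xp_x\rho_x)^{\otimes n}$. The best $\alpha$ in Lemma 8 gives a matrix $T^{(n)}$ with
$$\gamma_n=\min_{\frac12\le\alpha\le1}2^{-(1-\alpha)[nI_\alpha(p)-\log N]}.$$
The expectation of $\sum_m\sum_nT^{(n)}_{mm}/(n^2\gamma_n)$ is less than $160N$. So in some realization there are $M$ codewords with $T^{(n)}_{mm}\le320n^2\gamma_n$ for all $n$. Keep these. Let $G_n$ be their Gram matrix at length $n$, and $\kappa_n$ its smallest eigenvalue. Then $1-\kappa_n\le320n^2\gamma_n$. Also $\kappa_0=0$, since $G_0$ is the all-ones matrix.

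We build the receiver inductively, so that after step $n$ he has identified the message with probability $\kappa_n$. In the remaining branch he answers "?" and holds a subnormalized vector $\xi_m$, and these vectors have Gram matrix $G_n-\kappa_n\mathbb 1$. This holds at $n=0$.

Adjoining the next output multiplies the Gram matrix entrywise by that of the new letters, which has unit diagonal. The result is $G_{n+1}-\kappa_n\mathbb 1$, so $\kappa_{n+1}\ge\kappa_n$. Take vectors $\xi'_m$ with Gram matrix $G_{n+1}-\kappa_{n+1}\mathbb 1$. The vectors
$$\sqrt{\kappa_{n+1}-\kappa_n}\,|m\rangle\oplus\xi'_m$$
have the same Gram matrix as those he holds, so an isometry maps one family to the other. He applies it and measures the projectors $|m\rangle\langle m|$ together with their complement. This completes the induction. Thus $\varepsilon_n=1-\kappa_n$, and (5) follows because $320\sqrt2<500$.

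By (5), the pair $(1-\alpha,\lambda)$ is attainable whenever $\frac12\le\alpha<1$ and $0\le\lambda<(1-\alpha)I_\alpha$. Hence $E_{\rm pr}(r)$ is at least the maximum in (6).

It remains to evaluate (4). For a pure state $\psi$, direct calculation gives
$$\widetilde D_{1/(1+s)}(\psi\|\sigma)=\begin{cases}-\frac1s\log\langle\psi|\sigma^s|\psi\rangle=D_{1-s}(\psi\|\sigma),&0<s<1,\\[2pt] -\log\langle\psi|\sigma|\psi\rangle,&s\ge1.\end{cases}$$
By Jensen's inequality, the second expression is at most $D_\beta(\psi\|\sigma)$ for every $\beta\in(0,1)$. So $\widetilde I_{1/(1+s)}\le I_0<r$ for $s\ge1$, while $\widetilde I_{1/(1+s)}\le I_{1-s}$ for $s<1$. With $f(\beta):=\frac{1-\beta}{\beta}[I_\beta-r]$, the right-hand side of (4) is therefore at most $\sup_{0<\beta\le1}\beta f(\beta)$. Orders $\beta<\frac12$ contribute at most $E(r)/2$, and an optimal order $\beta\ge\frac12$ contributes at least this much. This proves the equality in (6). The strict inequality holds because $f(\beta)\le E(r)$, $f(1)=0$ and $E(r)>0$. ∎

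The achievability part of Theorem 4 uses the same unambiguous measurement for the first guess. It is proved in Appendix D.

*Discussion*—The exponent of Li and Yang belongs to a receiver who is asked once. By (3), a single random code is good at all lengths, so the obstruction we have found lies in the measurements. Theorem 5 limits bounds of Gallager's form that hold at all lengths, and does not prevent a receiver from being optimal at one chosen length. Theorems 3 and 4 show what that choice costs afterwards.

Two questions remain open. First, we do not know whether (4) is tight for noncommuting mixed states. Our receiver avoids wrong guesses entirely, which no useful receiver can do when the outputs have full rank. Second, Theorem 4 is not shown to be sharp for $E_{\rm pr}(r)<e_1\le E(r)$ and $\Delta>e_1$. The range of useless hints after an optimal guess may be longer than we have proved.

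## Appendices

*Appendix A: basic concepts and results*—The function $\alpha\mapsto I_\alpha$ is continuous and nondecreasing on $[0,1]$, with $I_1=C$ [25]. Hence $E_{\rm sp}$ is infinite below $I_0$, which shows that $r_c\ge I_0$. Above $I_0$ it is finite, convex and continuous, and it is positive below $C$. For $r_c<r<C$, the expression in (2) tends to $-\infty$ as $\alpha\to0$ and to 0 as $\alpha\to1$. So the optimal orders form a compact subset of $(0,1)$.

The next lemma is known [3, 5]. We include the short argument.

**Lemma 9.** *The center $\sigma_\alpha$ is unique and continuous in $\alpha\in(0,1)$. It satisfies $\max_xD_\alpha(\rho_x\|\sigma_\alpha)=I_\alpha$.*

*Proof.* The strictly convex function $\operatorname{Tr}A^{1/\alpha}$ has a unique minimizer $A$ on the convex hull of the operators $\rho_x^\alpha$. By compactness and uniqueness, $A$ is continuous in $\alpha$. Differentiating toward $\rho_x^\alpha$ gives $\operatorname{Tr}\rho_x^\alpha A^{1/\alpha-1}\ge\operatorname{Tr}A^{1/\alpha}$, with equality on average over a maximizing $p$. This reads $Q_\alpha(\rho_x\|\sigma_\alpha)\ge(\operatorname{Tr}A^{1/\alpha})^\alpha=2^{(\alpha-1)I_\alpha}$. ∎

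In particular, $Q_\alpha(\rho_x\|\sigma_\alpha)>0$. The functions $y^\alpha\log y$ and $y^{1-\alpha}\log y$ are jointly continuous for $\alpha\in(0,1)$ and $y\in[0,1]$. So the three terms of Definition 1, evaluated at $(\rho_x,\sigma_\alpha)$, are continuous in $\alpha$, and the minimum defining $\delta(r)$ is attained.

On positive semidefinite operators, $\widetilde Q_\alpha$ is multiplicative under tensor products and additive under direct sums. It also obeys data processing.

**Lemma 10** ([26])**.** *For $0<\alpha<1$ and every quantum channel $\Phi$, we have $\widetilde Q_\alpha(\rho\|\sigma)\le\widetilde Q_\alpha(\Phi(\rho)\|\Phi(\sigma))$. In particular, $\widetilde Q_\alpha(\rho\|\sigma)\le(\operatorname{Tr}\rho)^\alpha(\operatorname{Tr}\sigma)^{1-\alpha}$.*

Reference [26] treats $\alpha\ge\frac12$. The other case follows from $\widetilde Q_\alpha(\rho\|\sigma)=\widetilde Q_{1-\alpha}(\sigma\|\rho)$.

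**Lemma 11** ([27])**.** *For every $n$ there is a state $\sigma^u$ on $B^n$ such that $\sigma^{\otimes n}\le(n+1)^{|B|^2-1}\sigma^u$ for all states $\sigma$ on $B$.*

*Appendix B: proof of Lemma 2 and Lemma 7*—For a pair $(\rho,\sigma)$ and the operator $X$ of Definition 1, write
$$a:=-\operatorname{Tr}X^\dagger X\log\rho,\quad b:=-\operatorname{Tr}XX^\dagger\log\sigma,\quad h:=-\operatorname{Tr}XX^\dagger\log XX^\dagger,\quad g:=-\log Q_\alpha.$$
The two relative entropies in Definition 1 are $b-h$ and $a-h$. Thus
$$\delta_\alpha(\rho\|\sigma)=g+h-\alpha a-(1-\alpha)b.\tag{B.1}$$

*Proof of Lemma 2.* Let $\ell(z):=\log Q_{\alpha,z}(\rho\|\sigma)$. The operator $Y_z:=\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}$ has constant rank, so $\operatorname{Tr}Y_z^z$ is smooth. Its derivative at $z=1$ is $\operatorname{Tr}Y_1\ln Y_1+\frac{d}{dz}\operatorname{Tr}Y_z|_{z=1}$. Since $Y_1=Q_\alpha XX^\dagger$, this gives
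$$\ell'(1)=-g-h+\alpha a+(1-\alpha)b=-\delta_\alpha(\rho\|\sigma).$$

We next use the three-lines theorem for Schatten norms [28]. It implies that $\log\sup_y\|F(t+iy)\|_{1/t}$ is convex in $t\in(0,1]$, for a matrix function $F$ that is holomorphic and bounded on this strip. Take $F(w)=\sigma^{(1-\alpha)w}\rho^{\alpha w}$, with powers defined on the supports. The norm does not depend on $y$, so $\varphi(t):=\log\|F(t)\|_{1/t}$ is convex. Therefore $\ell(z)=2z\,\varphi(1/2z)$ is convex for $z\ge\frac12$, and
$$\ell(z)\ge\ell(1)+(1-z)\,\delta_\alpha(\rho\|\sigma).$$

The choice $z=\max\{\alpha,1-\alpha\}$ gives the bound on $\widetilde D_\alpha$. The choice $z=2$ gives $\delta_\alpha\ge\log(Q_{\alpha,1}/Q_{\alpha,2})$, and
$$Q_{\alpha,1}-Q_{\alpha,2}=\tfrac12\big\|[\rho^{\frac\alpha2},\sigma^{\frac{1-\alpha}2}]\big\|_2^2.$$
So $\delta_\alpha>0$ for noncommuting states. For commuting states $\ell$ is constant, and $\delta_\alpha=0$. ∎

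*Proof of Lemma 7.* Let $a,b,h,g$ now denote the $p$-averages of these quantities over the pairs $(\rho_x,\sigma_\alpha)$. By (B.1),
$$u_\alpha=g+\alpha(b-a),\qquad v_\alpha=g+(1-\alpha)(a-b),$$
$$u_\alpha+v_\alpha-d_\alpha=g-h+\alpha b+(1-\alpha)a.$$
Write $\rho=\rho_{x^n}$, $\sigma=\sigma_\alpha^{\otimes n}$, $Q=Q_\alpha(\rho\|\sigma)$ and $X=X_{x_1}\otimes\cdots\otimes X_{x_n}$. Fix $\eta>0$. For large $n$ we have $Q\ge2^{-n(g+\eta)}$.

Let $\Pi_a$ be the spectral projector of $\rho$ for the interval $[2^{-n(a+\eta)},2^{-n(a-\eta)}]$. Define $\Pi_b$ from $\sigma$ and $b$, and $\Pi_h$ from $XX^\dagger$ and $h$, in the same way. Since $X^\dagger X$ and $XX^\dagger$ are product states, Chebyshev's inequality shows that $\operatorname{Tr}X^\dagger X\Pi_a$, $\operatorname{Tr}XX^\dagger\Pi_b$ and $\operatorname{Tr}XX^\dagger\Pi_h$ tend to 1. The operator $Y:=\Pi_b\Pi_hX\Pi_a$ therefore satisfies
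$$\|X-Y\|_2\le\|X-\Pi_bX\|_2+\|X-\Pi_hX\|_2+\|X-X\Pi_a\|_2\to0.$$
It also satisfies $\|Y\|_2\le1$ and $\|Y\|_\infty^2\le2^{-n(h-\eta)}$.

Put $Z:=Q^{-1/2}\sigma^{\frac{1-\alpha}2}Y\rho^{\frac\alpha2}$. Then $\operatorname{Tr}Z=\operatorname{Tr}X^\dagger Y\to1$, so $|\operatorname{Tr}\Lambda_iZ|\ge\frac16$ for some $i$ when $n$ is large. We bound each of the three traces by a different Hölder inequality. With inverses taken on supports, and using $Y=\Pi_bY\Pi_a$,
$$\begin{aligned}
|\operatorname{Tr}\Lambda_1Z|^2&\le\|\Lambda_1\sigma^{\frac12}\|_2^2\,\|\sigma^{-\frac12}Z\|_2^2\le S_1\,2^{n(u_\alpha+3\eta)},\\
|\operatorname{Tr}\Lambda_2Z|^2&\le\|\rho^{\frac12}\Lambda_2\sigma^{\frac12}\|_1^2\,\|\sigma^{-\frac12}Z\rho^{-\frac12}\|_\infty^2\le P_2S_2\,2^{n(u_\alpha+v_\alpha-d_\alpha+3\eta)},\\
|\operatorname{Tr}\Lambda_3Z|^2&\le\|\rho^{\frac12}\Lambda_3\|_2^2\,\|Z\rho^{-\frac12}\|_2^2\le P_3\,2^{n(v_\alpha+3\eta)}.
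\end{aligned}$$
In the middle line we used $\|\rho^{1/2}\Lambda_2\sigma^{1/2}\|_1\le\|\rho^{1/2}\Lambda_2^{1/2}\|_2\|\Lambda_2^{1/2}\sigma^{1/2}\|_2$. So the left-hand side of (8) is at least $2^{-3n\eta}/36$ for large $n$. Since $\eta$ is arbitrary, the lemma follows. ∎

*Appendix C: proof of Lemma 8*—Let $\Pi$ project onto the eigenvalues of $\omega$ above $\gamma/N$. Put $\omega':=\omega(\mathbb 1-\Pi)$ and $\phi_i:=(\mathbb 1-\Pi)\psi_i$. From $\gamma^{1/\alpha}=N^{1/\alpha-1}\operatorname{Tr}\omega^{1/\alpha}$ and $1\le1/\alpha\le2$, we get
$$\operatorname{Tr}\omega\Pi\le\gamma,\qquad N\|\omega'\|_\infty\le\gamma,\qquad N\operatorname{Tr}\omega'^2\le\gamma^2.\tag{C.1}$$
Let $K$ have entries $\langle\phi_i|\phi_j\rangle$ for $i\ne j$, and zero diagonal. Discarding the Gram matrix of the vectors $\Pi\psi_i$ gives $G\ge\mathbb 1-\operatorname{diag}(\|\Pi\psi_i\|^2)+K$.

Define $\nu(K):=\max|\sum_{ij}y_iK_{ij}z_j|$, over complex numbers with $|y_i|,|z_j|\le1$. By semidefinite duality,
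$$\min\{\operatorname{Tr}T':T'\text{ diagonal},\ T'+K\ge0\}=\max\{-\operatorname{Tr}KZ:Z\ge0,\ Z_{ii}=1\}.$$
The right-hand side is at most $\frac32\nu(K)$ by Grothendieck's inequality, whose complex constant is below $\frac32$ [29]. A minimizer $T'$ is nonnegative because $K_{ii}=0$. We take $T:=T'+\operatorname{diag}(\|\Pi\psi_i\|^2)$. By (C.1), it remains to show that $\mathbb E\,\nu(K)\le64N\gamma$.

We use the following estimate. Let $w_i$ be at most $N$ i.i.d. vectors with $\mathbb E|w_i\rangle\langle w_i|=\Omega$, and let $\zeta_i$ be independent uniform signs. For a compact set $V$ of vectors that is invariant under phases,
$$\mathbb E\max_{v\in V}\sum_i|\langle w_i|v\rangle|\le2N\max_{v\in V}\|\Omega^{1/2}v\|+4\,\mathbb E\max_{v\in V}\Big|\sum_i\zeta_i\langle w_i|v\rangle\Big|.\tag{C.2}$$
To see this, use phase invariance to replace each $|\langle w_i|v\rangle|$ by $|\operatorname{Re}\langle w_i|v\rangle|$, at the cost of a factor 2. Each new term has mean at most $\|\Omega^{1/2}v\|$. By symmetrization, the expected maximum of the centered sum is at most $2\,\mathbb E\max_v\sum_i\zeta_i|\operatorname{Re}\langle w_i|v\rangle|$. The contraction principle, $\mathbb E\sup_t\sum_i\zeta_i|t_i|\le\mathbb E\sup_t\sum_i\zeta_it_i$ for $t$ in a bounded set of real vectors [30], removes the absolute values and gives (C.2).

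For $J\subseteq\{1,\dots,N\}$, let $K_J$ retain only the entries of $K$ with $i\in J$ and $j\notin J$. Then $K$ is four times the average of $K_J$ over all $J$. Let $V_J:=\{\sum_{j\notin J}z_j\phi_j:|z_j|\le1\}$. Applying (C.2) to $w_j=\omega'^{1/2}\phi_j$ and the unit ball gives
$$\mathbb E\max_{v\in V_J}\|\omega'^{1/2}v\|=\mathbb E\max_{\|v\|\le1}\sum_{j\notin J}|\langle w_j|v\rangle|\le2N\|\omega'\|_\infty+4\sqrt{N\operatorname{Tr}\omega'^2}\le6\gamma.$$
Now condition on $(\phi_j)_{j\notin J}$ and apply (C.2) to $(\phi_i)_{i\in J}$ and $V_J$. This gives
$$\mathbb E\,\nu(K_J)\le12N\gamma+4\sum_{j\notin J}\mathbb E\Big|\sum_{i\in J}\zeta_i\langle\phi_i|\phi_j\rangle\Big|\le12N\gamma+4N\sqrt{N\operatorname{Tr}\omega'^2}\le16N\gamma.$$
Hence $\mathbb E\,\nu(K)\le64N\gamma$. ∎

*Appendix D: achievability in Theorem 4*—If $\Delta\le e_1$, then $r'=r$. Since $e_1\le E_{\rm pr}(r)\le E(r)$, it suffices to use an optimal code and repeat the first guess. So let $r'=r-\Delta+e_1<r$, and choose $s\in(0,1]$ with $E(r')=s[I_{1/(1+s)}-r']$.

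Put $M=\lceil2^{nr}\rceil$, $N=2M$ and $L=\lfloor2^{n\Delta}\rfloor$. Draw $N$ codewords of length $n$ i.i.d. from $p$, with output vectors $\psi_i$ and average state $\omega$. Divide the indices into $L$ groups of size at most $\lceil N/L\rceil$. The hint is the label of the group. By (6) and $e_1\le E_{\rm pr}(r)$, Lemma 8 applies with $\gamma\le2\cdot2^{-ne_1}$. Set $\epsilon:=\min\{1,1200\cdot2^{-ne_1}\}$.

Let $\Pi$ project onto the eigenvalues of $\omega$ above $\epsilon L/N$. Let $K_1$ have entries $\langle\psi_i|\Pi|\psi_j\rangle$ for distinct $i,j$ in the same group, and zeros elsewhere. Define $K_2$ in the same way from $\mathbb 1-\Pi$. Since $K_1$ is a positive semidefinite matrix minus its diagonal, $\mathbb E\|K_1\|_1\le2N\operatorname{Tr}\omega\Pi$. Also $\mathbb E\|K_2\|_2^2\le\frac{N^2}L\operatorname{Tr}\omega^2(\mathbb 1-\Pi)$. Hence $U:=2\|K_1\|_1+\|K_2\|_2^2/\epsilon$ satisfies
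$$\mathbb E\,U\le4N\Big(\frac N{\epsilon L}\Big)^s\operatorname{Tr}\omega^{1+s}=M\,2^{-nE(r')+o(n)}.\tag{D.1}$$

By Markov's inequality, some realization has $\operatorname{Tr}T\le3\cdot97N\gamma$ and $U\le3\,\mathbb E\,U$. Keep $M$ codewords with $T_{mm}\le582\gamma$, and restrict all matrices to them. This does not increase $U$, and now $G\ge(1-\epsilon)\mathbb 1$. As in the proof of Theorem 6, the receiver identifies the message without error with probability $1-\epsilon$. So $\varepsilon^{(1)}=\epsilon$.

In the remaining branch, his vectors together with the hints have Gram matrix $\epsilon(\mathbb 1+A)$, where $A:=(K_1+K_2)/\epsilon$. He maps them isometrically to the columns of $\sqrt{\epsilon(\mathbb 1+A)}$ and measures in the standard basis. With $Y:=\sqrt{\mathbb 1+A}-\mathbb 1$, this gives $\varepsilon^{(2)}\le\epsilon\|Y\|_2^2/M$.

Since $Y\ge-\mathbb 1$, the matrix $Z:=Y(Y+2\cdot\mathbb 1)^{-1}$ has $\|Z\|_\infty\le1$ and $\|Z\|_2\le\|Y\|_2$. Moreover $ZA=Y^2$, so
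$$\epsilon\|Y\|_2^2=\operatorname{Tr}Z(K_1+K_2)\le\|K_1\|_1+\|K_2\|_2\|Y\|_2\le\tfrac12U+\tfrac12\epsilon\|Y\|_2^2.$$
Thus $\varepsilon^{(2)}\le U/M$, and (D.1) completes the proof. ∎

## References

[1] K. Li and D. Yang, Reliability function of classical-quantum channels, Phys. Rev. Lett. **134**, 010802 (2025).

[2] J. M. Renes, Tight lower bound on the error exponent of classical-quantum channels, IEEE Trans. Inf. Theory **71**, 530 (2025).

[3] A. S. Holevo, Reliability function of general classical-quantum channel, IEEE Trans. Inf. Theory **46**, 2256 (2000).

[4] M. V. Burnashev and A. S. Holevo, On reliability function of quantum communication channel, arXiv:quant-ph/9703013.

[5] M. Dalai, Lower bounds on the probability of error for classical and classical-quantum channels, IEEE Trans. Inf. Theory **59**, 8027 (2013).

[6] H.-C. Cheng and P.-C. Liu, Error exponents for quantum packing problems via an operator layer cake theorem, arXiv:2507.06232.

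[7] R. Gallager, A simple derivation of the coding theorem and some applications, IEEE Trans. Inf. Theory **11**, 3 (1965).

[8] A. Winter, Coding theorem and strong converse for quantum channels, IEEE Trans. Inf. Theory **45**, 2481 (1999).

[9] A. Acín, E. Bagan, M. Baig, Ll. Masanes, and R. Muñoz-Tapia, Multiple-copy two-state discrimination with individual measurements, Phys. Rev. A **71**, 032338 (2005).

[10] G. Sentís, E. Martínez-Vargas, and R. Muñoz-Tapia, Online identification of symmetric pure states, arXiv:2107.02127.

[11] S. Beigi and M. Tomamichel, Lower bounds on error exponents via a new quantum decoder, IEEE Trans. Inf. Theory **70**, 7882 (2024).

[12] K. Watanabe, M. Hayashi, T. Matsuura, and H.-C. Cheng, Universality sacrifices reliability in classical-quantum channel coding, arXiv:2610.01941.

[13] M. Mosonyi and F. Hiai, Test-measured Rényi divergences, IEEE Trans. Inf. Theory **69**, 1074 (2023).

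[14] K. Ji and B. Regula, Beyond Hoeffding and Chernoff: Trading conclusiveness for advantages in quantum hypothesis testing, arXiv:2510.07601.

[15] M. Takeoka, H. Krovi, and S. Guha, Achieving the Holevo capacity of a pure state classical-quantum channel via unambiguous state discrimination, in Proc. IEEE Int. Symp. Inf. Theory (2013).

[16] K. M. R. Audenaert and N. Datta, α-z-Rényi relative entropies, J. Math. Phys. **56**, 022202 (2015).

[17] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, On quantum Rényi entropies: A new generalization and some properties, J. Math. Phys. **54**, 122203 (2013).

[18] M. M. Wilde, A. Winter, and D. Yang, Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched Rényi relative entropy, Commun. Math. Phys. **331**, 593 (2014).

[19] M. Hayashi, Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding, Phys. Rev. A **76**, 062301 (2007).

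[20] H. Nagaoka, The converse part of the theorem for quantum Hoeffding bound, arXiv:quant-ph/0611289.

[21] T. Cooney, M. Mosonyi, and M. M. Wilde, Strong converse exponents for a quantum channel discrimination problem and quantum-feedback-assisted communication, Commun. Math. Phys. **344**, 797 (2016).

[22] L.-M. Duan and G.-C. Guo, Probabilistic cloning and identification of linearly independent quantum states, Phys. Rev. Lett. **80**, 4999 (1998).

[23] J. Bourgain and L. Tzafriri, Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis, Israel J. Math. **57**, 137 (1987).

[24] J. A. Tropp, Column subset selection, matrix factorization, and eigenvalue optimization, in Proc. ACM-SIAM Symp. Discrete Algorithms (2009).

[25] H.-C. Cheng, M.-H. Hsieh, and M. Tomamichel, Quantum sphere-packing bounds with polynomial prefactors, IEEE Trans. Inf. Theory **65**, 2872 (2019).

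[26] R. L. Frank and E. H. Lieb, Monotonicity of a relative Rényi entropy, J. Math. Phys. **54**, 122201 (2013).

[27] M. Christandl, R. König, and R. Renner, Postselection technique for quantum channels with applications to quantum cryptography, Phys. Rev. Lett. **102**, 020504 (2009).

[28] S. Beigi, Sandwiched Rényi divergence satisfies data processing inequality, J. Math. Phys. **54**, 122202 (2013).

[29] U. Haagerup, A new upper bound for the complex Grothendieck constant, Israel J. Math. **60**, 199 (1987).

[30] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Theorem 4.12 and its proof.
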